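# On Causal Identification with Functional Dependencies and Positivity Constraints: Hardness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete algorithms for causal identification assume that every configuration of the observed variables has positive probability. This fails as soon as one observed variable is computed from others. Recent work lets the investigator declare which variables are functions of their parents and which positivity conditions hold, but a complete identification test for this setting has remained open. We show that none exists. Identification is undecidable, even when all variables are observed and only six are declared functional. With no functional variables, it is PSPACE-hard. It follows that no extension of the do-calculus is complete for the general problem. We discuss what can still be checked in practice.

## 1 INTRODUCTION

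Causal conclusions from observational data rest on two kinds of assumption. A graph says which variables influence which, and a positivity assumption says which configurations of those variables occur. Under *strict* positivity, where all configurations occur, a polynomial-time algorithm decides whether an effect is identified, and the do-calculus derives every identified effect (Shpitser and Pearl, 2006; Huang and Valtorta, 2006).

Strict positivity is often false by design. Risk scores, learned representations and automated decisions are functions of recorded inputs, so most combinations of input and output never occur. Chen and Darwiche (2024a) formulated the identification problem for such systems. The investigator supplies a graph, a list of positivity constraints, and a set of variables known to be functions of their parents. The functions themselves are unknown. Sound tests are available, as are exact reductions in special cases. To our knowledge, the existence of a complete test has been open.

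In this paper, we answer this question in the negative. We build a family of fully observed graphs in which identification comes down to one overlap condition, and we ask whether the declared constraints imply that condition. We first show that positivity constraints can simulate a reversible machine with bounded memory, which gives PSPACE-hardness. We then show that six functional variables supply two unbounded registers. With these, identification encodes the word problem for finite groups, which is undecidable.

We close with two ways to recover a decidable question: fixing the state spaces, and checking overlap in the distribution at hand.

## 2 RELATED WORK

The closest work is that of Chen and Darwiche (2024a), who call our problem *F-identifiability*. They show that functional variables can be eliminated under side conditions, which reduces many instances to ones that existing algorithms handle. Chen and Darwiche (2024b) develop a test based on arithmetic circuits. Hwang et al. (2024) work out positivity conditions under which identification formulas remain valid, and Kivva et al. (2022) show that omitting positivity can make identification algorithms unsound.

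The nearest negative results concern other extensions of the classical problem. Tikka et al. (2019) prove NP-hardness under context-specific independence. Kivva et al. (2026) prove that the do-calculus is incomplete when the data consist of several marginal distributions. Neither result rules out a complete algorithm.

Implication is undecidable for embedded multivalued dependencies (Herrmann, 1995) and for conditional independence (Li, 2023; Kühne and Yashfe, 2022). Those problems allow arbitrary lists of conditional independences, including variables that determine one another. Here there is one acyclic graph, and a variable can only be declared a function of its parents.

Our proofs borrow several ideas. Passing back and forth between two copies of a structure is standard in work on query determinacy (Afrati, 2011; Gogacz and Marcinkowski, 2015). Our two registers follow the fibre product of Mihailova (1958). Encoding a word problem in a central involution is a device used by Slofstra (2019). D'Amour (2019) shows that a variable which can be read off from others violates positivity, leaving the outcome distribution free on the cells that never occur. We use that argument in Lemma 1.

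## 3 NOTATION AND PRELIMINARIES

A *model* for a directed acyclic graph gives each variable a finite state space and a mechanism $p(v\mid \mathrm{pa})$. The joint distribution $P$ is the product of the mechanisms. The intervention $do(A=a)$ replaces the mechanism of $A$ by a point mass at $a$. The *support* of a variable is its set of values with positive probability. For an indexed family of variables, we write $X_J=(X_b)_{b\in J}$.

Suppose the parents of the outcome $Y$ are the treatment $A$ and a vector $W$ of non-descendants of $A$. Then

$$P(y\mid do(A=a))=\sum_w p(y\mid a,w)\,P(w).\tag{1}$$

The joint distribution determines $p(y\mid a,w)$ whenever $P(a,w)>0$.

Permutations act on the right. An *involution* is a group element whose square is the identity. An element of a group *dies* if every homomorphism to a finite group sends it to the identity. Otherwise it *survives*.

Our reductions start from two known results.

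- **Token sliding** (Hearn and Demaine, 2005; see also Bonsma and Cereceda, 2009). We are given a graph and two independent sets of equal size. A *slide* replaces one vertex of an independent set by a neighbor, keeping the set independent. Deciding whether slides can turn the first set into the second is PSPACE-complete.
- **The word problem for finite groups** (Slobodskoi, 1981; see Bridson and Wilton, 2015, Section 2). No algorithm decides, given a finite group presentation and a word in its generators, whether the word dies.

## 4 POSITIVITY CONSTRAINTS AND FUNCTIONAL VARIABLES

We use the framework of Chen and Darwiche (2024a).

**Definition 1.** For disjoint sets of observed variables $S$ and $U$, the *positivity constraint* $P(S\mid U)>0$ says that $P(s,u)>0$ for every $s$ and every $u$ with $P(u)>0$. A variable is *functional* if its mechanism takes only the values 0 and 1.

A constraint remains true when variables are dropped from $U$.

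**Definition 2.** An *instance* consists of a graph, its observed variables, a list of positivity constraints, a set of non-root variables declared functional, a treatment $A$, and an outcome $Y$. A model is *admissible* if it obeys the constraints and declarations. The effect is *identified* if any two admissible models with the same observed distribution agree on $P(y\mid do(A=a))$ for all $a$ and $y$.

As usual in nonparametric identification, the state spaces are not part of the instance. Variables that are not declared functional may have any mechanism. In all instances below, every variable is observed.

The classical theory suggests two questions.

**Question 1.** If no variable is declared functional, can identification be decided in polynomial time?

**Question 2.** In general, is there an algorithm that decides identification, or a calculus that derives exactly the identified effects?

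Section 5 answers Question 1 negatively, unless P = PSPACE. Section 6 answers Question 2 negatively.

## 5 POSITIVITY CONSTRAINTS MAKE IDENTIFICATION INTRACTABLE

### 5.1 Setup

Both results use one construction, which turns a system of rewriting rules into an instance.

**Definition 3.** A *rule system* is a finite set $D$ together with a finite set $T$ of at least two rules. Each rule $t$ has disjoint sets $D_t^-,D_t^+\subseteq D$ and a *label* $(i_t,j_t)\in\{0,1,2,3\}^2$. For $d,d'\subseteq D$, there is a *step* $d\to_t d'$ if

$$D_t^-\subseteq d,\qquad D_t^+\cap d=\emptyset,\qquad d'=(d\setminus D_t^-)\cup D_t^+.$$

Taking complements reverses steps:

$$d\to_t d'\iff (D\setminus d')\to_t(D\setminus d).\tag{2}$$

Let $B=D\sqcup T\sqcup\{*\}$, and set

$$J_t^{\pm}=\{*,t\}\cup D_t^{\pm},\qquad J_*=\{*\}\cup T.$$

The *moves* of the system are the triples $(J_t^+,i_t,j_t)$ and $(J_t^-,0,0)$ for $t\in T$, together with $(J_*,0,0)$.

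The instance has the following graph, where $W=(C,L_3,R_3,Z_B)$.

| Variable | Parents | Declared functional |
|---|---|---|
| $I,\ L_3,\ R_3$, and $Z_b$ for $b\in B$ | none | no |
| $L_k$ for $k=0,1,2$ | $L_{k+1},\ I$ | yes |
| $R_k$ for $k=0,1,2$ | $R_{k+1},\ I$ | yes |
| $X_b$ for $b\in B$ | $Z_b,\ I$ | no |
| $C$ | $L_0,\ R_0,\ X_B$ | no |
| $A$ | $I$ | no |
| $Y$ | $A,\ W$ | no |

Its constraints are $P(A)>0$ and, for each move $(J,i,j)$,

$$P(I\mid C,\,L_i,\,R_j,\,Z_J,\,X_{B\setminus J})>0.\tag{3}$$

One can think of $I$ as the site at which a unit is treated. Each constraint (3) says that a particular list of covariates never rules out a site.

If every label is $(0,0)$, we also consider the *reduced instance*, in which all $L_k$ and $R_k$ are deleted. It declares no functional variables. Its models are those of the full instance in which the deleted variables have a single state, and Sections 5.2–5.4 apply to it under this convention.

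### 5.2 Identification Is an Overlap Question

**Lemma 1.** *The effect is identified if and only if every admissible model satisfies $P(I\mid W)>0$.*

*Proof.* Suppose an admissible model satisfies $P(I\mid W)>0$. For $P(w)>0$ we have $P(a\mid w)=\sum_\iota p(a\mid\iota)P(\iota\mid w)$, which is positive because $P(a)>0$. So (1) equals $\sum_w P(y\mid a,w)P(w)$, a function of the observed distribution. If this holds in every admissible model, the effect is identified.

Conversely, suppose an admissible model has $P(\iota,w)=0<P(w)$. Redefine $A$ as a copy of $I$, and $Y$ as a fair coin. The model stays admissible, since (3) is unaffected and implies $P(I)>0$. Now vary $p(Y=1\mid A=\iota,W=w)$ over $[0,1]$. This cell never occurs, so the joint distribution is unchanged. By (1), $P(Y=1\mid do(A=\iota))$ ranges over an interval of length $P(w)$. ∎

### 5.3 What the Constraints Force

Fix an admissible model, two values $\iota_0,\iota_1$ of $I$, and a value $z$ in the support of $Z_B$. Let $\mathcal L_k$ and $\mathcal R_k$ be the supports of $L_k$ and $R_k$.

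For $\epsilon\in\{0,1\}$, compose the functional mechanisms at $I=\iota_\epsilon$. This gives maps $\lambda_k^\epsilon$ and $\rho_k^\epsilon$ such that $L_0=\lambda_k^\epsilon L_k$ and $R_0=\rho_k^\epsilon R_k$ whenever $I=\iota_\epsilon$. For $k=0$ these maps are identities.

Let $\mathcal X_b^\epsilon=\{x:p(X_b=x\mid z_b,\iota_\epsilon)>0\}$. For $\sigma\subseteq B$, with indicator function $\sigma(b)$, define

$$F_\sigma(l,r)=\Big\{c:\ p(c\mid l,r,x)>0\text{ for some }x\in\prod_{b\in B}\mathcal X_b^{\sigma(b)}\Big\}$$

on $\mathcal L_0\times\mathcal R_0$. These are the values that $C$ can take if the variables $X_b$ with $b\in\sigma$ respond to $\iota_1$ and the others respond to $\iota_0$.

**Proposition 1.** *The following hold.*

1. *For each move $(J,i,j)$ and each $\epsilon$, $\lambda_i^\epsilon$ maps $\mathcal L_i$ onto $\mathcal L_0$, and $\rho_j^\epsilon$ maps $\mathcal R_j$ onto $\mathcal R_0$.*
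2. *For each step $d\to_t d'$ with label $(i,j)$, and all $l\in\mathcal L_i$ and $r\in\mathcal R_j$,*
$$F_d(\lambda_i^0l,\rho_j^0r)=F_{d'}(\lambda_i^1l,\rho_j^1r).\tag{4}$$
3. *The model satisfies $P(I\mid W)>0$ if, for every choice of $\iota_0,\iota_1,z$ and all $l\in\mathcal L_3$ and $r\in\mathcal R_3$,*
$$F_\emptyset(\lambda_3^0l,\rho_3^0r)=F_D(\lambda_3^1l,\rho_3^1r).\tag{5}$$

*Proof.* By (3), both $L_i$ and $L_0$ keep their supports after conditioning on $I=\iota_\epsilon$. For $L_0$ this uses the move $(J_*,0,0)$. On this event $L_0=\lambda_i^\epsilon L_i$. The same argument applies to $R_j$, which proves the first statement.

Next we show that, for a move $(J,i,j)$ and any $\sigma$ disjoint from $J$,

$$F_\sigma(\lambda_i^0l,\rho_j^0r)=F_{\sigma\cup J}(\lambda_i^1l,\rho_j^1r)\qquad(l\in\mathcal L_i,\ r\in\mathcal R_j).\tag{6}$$

Choose $x_b\in\mathcal X_b^{\sigma(b)}$ for each $b\notin J$, and let

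$$E=\{L_i=l,\ R_j=r,\ Z_J=z_J,\ X_{B\setminus J}=x_{B\setminus J}\}.$$

Each single value listed in $E$ has positive probability. By (3), it also has positive probability given $I=\iota_\epsilon$. Given $I$, the two chains and the pairs $(Z_b,X_b)$ are mutually independent, and $E$ involves one variable from each. Hence $P(E\mid\iota_\epsilon)>0$ for both values of $\epsilon$.

The support of $C$ given $E$ and $I=\iota_\epsilon$ is

$$\Big\{c:\ p(c\mid\lambda_i^\epsilon l,\rho_j^\epsilon r,x)>0\text{ for some }x_J\in\prod_{b\in J}\mathcal X_b^\epsilon\Big\}.$$

By (3), this set does not depend on $\epsilon$. Taking the union over all choices of $x_{B\setminus J}$ gives (6).

For a step $d\to_t d'$, we have $d\cup J_t^+=d'\cup J_t^-$, and both unions are disjoint. Applying (6) to the two moves of $t$ gives (4).

Finally, (6) for the move $(J_*,0,0)$ gives $F_D=F_B$. So the two sides of (5) are the supports of $C$ given $(L_3,R_3,Z_B)=(l,r,z)$ and, respectively, $I=\iota_0$ and $I=\iota_1$. The roots are independent and $P(I)>0$. Equality of these supports for all choices therefore implies $P(I\mid W)>0$. ∎

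### 5.4 Counterexample Construction

The next proposition turns an invariant of the rule system into a counterexample.

**Proposition 2.** *Let $s_1,s_2,s_3$ be involutions of a finite set $\Omega$, and let $s_0$ be the identity. Let $\varphi_d:\Omega^2\to\mathcal C$, for $d\subseteq D$, be maps into a finite set. Suppose every step $d\to_t d'$ satisfies*

$$\varphi_d(l,r)=\varphi_{d'}(ls_{i_t},rs_{j_t})\quad\text{for all }l,r.\tag{7}$$

*If $\varphi_\emptyset(l,r)\ne\varphi_D(ls_3,rs_3)$ for some $l,r$, then the effect is not identified.*

*Proof.* We first construct maps $\psi_\sigma$, for all $\sigma\subseteq B$, such that

$$\psi_\sigma(l,r)=\psi_{\sigma\cup J}(ls_i,rs_j)\tag{8}$$

for every move $(J,i,j)$ with $J\cap\sigma=\emptyset$. Call such sets $\sigma$ and $\sigma\cup J$ *neighbors*. Because the $s_k$ are involutions, each of (7) and (8) is symmetric in its two subscripts.

Let $\tau(\sigma)=\{t\in T:\sigma(t)=\sigma(*)\}$. Call $\sigma$ *resting* if $\tau(\sigma)=T$, and *pending* if $|\tau(\sigma)|=1$. These cases are distinct because $|T|\ge2$.

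Adding or removing $J_*$ requires a resting set and produces another. Adding or removing $J_t^\pm$ requires $t\in\tau(\sigma)$, and it replaces $\tau(\sigma)$ by $(T\setminus\tau(\sigma))\cup\{t\}$. It therefore takes resting sets to pending sets and pending sets to resting sets. Sets of neither kind neighbor only one another, and we give them all the same constant map.

For resting $\sigma$, put $\psi_\sigma=\varphi_{\sigma\cap D}$. This satisfies (8) for $J_*$.

A pending $\sigma$ with $\tau(\sigma)=\{t\}$ has at most two neighbors, $\sigma\triangle J_t^+$ and $\sigma\triangle J_t^-$. Through (8), they prescribe

$$\psi_\sigma(l,r)=\psi_{\sigma\triangle J_t^+}(ls_{i_t},rs_{j_t})\qquad\text{and}\qquad\psi_\sigma(l,r)=\psi_{\sigma\triangle J_t^-}(l,r).$$

If both neighbors exist, then $D_t^+\cup D_t^-$ lies wholly inside or wholly outside $\sigma$. The intersections of the two neighbors with $D$ are then the two ends of a step of $t$, so the prescriptions agree by (7). Define $\psi_\sigma$ by whichever prescription exists, and arbitrarily if there is none. This establishes (8), with $\psi_\emptyset=\varphi_\emptyset$ and $\psi_B=\varphi_D$.

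Now define a model.

- $I$ and each $Z_b$ are uniform on $\{0,1\}$. $L_3$ and $R_3$ are uniform on $\Omega$.
- $L_k:=L_{k+1}$ if $I=0$, and $L_k:=L_{k+1}s_{k+1}s_k$ if $I=1$. The $R_k$ are defined in the same way.
- $X_b:=I$ if $Z_b=1$. Otherwise $X_b$ is uniform on $\{0,1,2\}$.
- If some $X_b=2$, then $C$ is uniform on $\mathcal C$. Otherwise $C:=\psi_{\{b:X_b=1\}}(L_0,R_0)$.
- $A:=I$, and $Y$ is a fair coin.

Given $I$, each $L_k$ is uniform. Also $L_0=L_k$ when $I=0$, and $L_0=L_ks_k$ when $I=1$. The same holds for the $R_k$.

Consider a move $(J,i,j)$. Every value $(l,r,z_J,x_{B\setminus J})$ of $(L_i,R_j,Z_J,X_{B\setminus J})$ occurs with both values of $I$. Condition on such a value. If some $x_b=2$ with $b\notin J$, or some $z_b=0$ with $b\in J$, then $C$ has support $\mathcal C$ under both values of $I$.

Otherwise, let $\sigma=\{b\notin J:x_b=1\}$. Then $C=\psi_\sigma(l,r)$ if $I=0$, and $C=\psi_{\sigma\cup J}(ls_i,rs_j)$ if $I=1$. These agree by (8). So (3) holds, and the model is admissible.

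When all $Z_b=1$, however, $C$ equals $\varphi_\emptyset(L_3,R_3)$ if $I=0$ and $\varphi_D(L_3s_3,R_3s_3)$ if $I=1$. By hypothesis these differ at some $(l,r)$, and there $W$ reveals $I$. Lemma 1 completes the proof. ∎

### 5.5 Hardness Without Functional Variables

**Theorem 1.** *Deciding identification is PSPACE-hard, even if all variables are observed and none is declared functional.*

*Proof.* In a reduced instance, the effect is identified exactly when $\emptyset$ and $D$ are connected by steps, taken in either direction. If they are connected, then (4) gives (5), and Proposition 1 and Lemma 1 apply. If not, apply Proposition 2 with a one-point set $\Omega$, letting $\varphi_d$ indicate whether $d$ is connected to $\emptyset$.

Take a token sliding instance with vertex set $N$, nonempty edge set $M$, and independent sets $K_0,K_1$. Let $\delta(v)$ consist of $v$ and its incident edges. Put

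$$D=\{\#\}\sqcup N\sqcup M,\qquad [K]=\{\#\}\cup\bigcup_{v\in K}\delta(v).$$

We use the following rules $(D_t^-,D_t^+)$, all with label $(0,0)$:

- an edge rule $(\delta(u)\setminus\delta(v),\ \delta(v)\setminus\delta(u))$ for each edge $uv$;
- an entry rule $(\emptyset,[K_0])$;
- a crossing rule $([K_1],\ D\setminus[K_1])$.

For independent $K$, the edge rule for $uv$ applies to $[K]$ exactly when $u\in K$ and no other neighbor of $v$ is in $K$. The result is $[(K\setminus\{u\})\cup\{v\}]$. The reverse step exchanges the roles of $u$ and $v$. Thus edge steps are exactly slides.

Suppose $K_0$ can be slid to $K_1$. Then $\emptyset$ is connected to $[K_1]$. The crossing rule connects $[K_1]$ to its complement, which by (2) is connected to $D$.

Suppose it cannot. Consider the family consisting of $\emptyset$ and the sets $[K]$ with $K$ reachable from $K_0$. We check that it is closed under steps in both directions.

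- Edge rules act as slides and do not apply to $\emptyset$.
- The entry rule applies forward only to $\emptyset$, because the other members contain $\#$. It applies backward only to $[K_0]$, because slides preserve size.
- The crossing rule applies only to $[K_1]$ and its complement. The first is not a member. Neither is the second, which is nonempty and omits $\#$.

The family omits $D$, since $N$ is not independent. So $\emptyset$ and $D$ are not connected. The reduction takes polynomial time. ∎

## 6 FUNCTIONAL VARIABLES MAKE IDENTIFICATION UNDECIDABLE

### 6.1 Impossibility of a Complete Test

We now restore the two chains of functional variables. By the first part of Proposition 1, each chain defines transitions that can be followed forward or backward indefinitely. This is the source of unbounded memory.

**Theorem 2.** *No algorithm decides whether the effect in an instance is identified. This holds even if all variables are observed and exactly six are declared functional.*

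**Corollary 1.** *No calculus with finite, mechanically checkable derivations derives exactly the identified effects. Moreover, no computable function of the instance bounds the state spaces needed to witness non-identification.*

We build an instance from a group with a distinguished generator. One supporting proposition treats the case where this generator dies, and another the case where it survives. The theorem and corollary are proved in Section 6.5.

### 6.2 Reduction Setup

Proposition 2 requires involutions, and the symmetry (2) will require the distinguished generator to be central. We first put the word problem in this form.

**Lemma 2.** *From a finite presentation and a word $\xi$, one can compute a finite presentation of a group $\Gamma$ on generators $e_0,\dots,e_n$, with $n\ge2$, such that:*

1. *every relator is a word of length at least two with no inverse letters;*
2. *the relators include $e_k^2$ and $(e_0e_k)^2$ for every $k$;*
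3. *$e_0$ dies in $\Gamma$ if and only if $\xi$ dies in the original group.*

*Proof.* Let the original generators be $\gamma_1,\dots,\gamma_q$. The generators of $\Gamma$ are $e_0,\mu,\nu$, and $\alpha_k,\beta_k$ for $k\le q$. Rewrite words by substituting $\alpha_k\beta_k$ for $\gamma_k$ and $\beta_k\alpha_k$ for $\gamma_k^{-1}$. The relators are those in item 2, the rewritten nonempty original relators, and

$$(\mu\nu)^2,\qquad e_0\,(\xi\mu\xi^{-1}\nu)^2,$$

with $\xi$ and $\xi^{-1}$ rewritten in the same way.

Suppose $\xi$ dies. A homomorphism from $\Gamma$ to a finite group induces one from the original group, so it sends $\xi$ to the identity. The last two relators then force $e_0$ to the identity.

Suppose $\xi$ survives. Then the original group acts on a finite set $N$ so that $\xi$ moves some point $v$. Every permutation is a product of two involutions, because a cyclic shift is a product of two reflections. Choose $\alpha_k$ and $\beta_k$ accordingly, and let them act on pairs $(\theta,K)\in\{\pm1\}\times2^N$ through $K$.

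Let $\mu$ toggle the membership of $v$ in $K$. Then $\xi\mu\xi^{-1}$ toggles the membership of some $v'\ne v$. Let $\nu$ negate $\theta$ when $v'\in K$, and let $e_0$ always negate $\theta$.

All generators are involutions, $e_0$ commutes with each of them, and $\mu$ commutes with $\nu$. The element $(\xi\mu\xi^{-1}\nu)^2$ restores $K$ and negates $\theta$ exactly once, so it equals $e_0$. Thus all relators hold and $e_0$ survives. ∎

We now build a rule system from $\Gamma$. Encode $e_k$ by the word

$$\omega_k=(12)^k\,3\,(21)^k$$

over the alphabet $\{1,2,3\}$. In particular, $\omega_0=3$. A directed path *reads a word on the left* if its edges carry the labels $(i,0)$ for the successive letters $i$ of the word. It reads the word *on the right* if they carry the labels $(0,i)$.

Form a directed graph from the following cycles, which share a base vertex $o$ and are otherwise disjoint.

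- For each $k$, a *generator cycle* reads $\omega_k$ on the left and then $\omega_k$ on the right.
- For each relator $e_{k_1}\cdots e_{k_m}$, a *relator cycle* reads $\omega_{k_1}\cdots\omega_{k_m}$ on the left.

Every cycle has at least two edges. Let $D$ consist of a symbol $\#$ and all vertices other than $o$. Give the vertices the *codes* $[o]=\emptyset$ and $[v]=\{\#,v\}$ for $v\ne o$.

Each edge $u\to v$ gives a rule with the same label, and with $D_t^-=[u]\setminus[v]$ and $D_t^+=[v]\setminus[u]$. Thus $[u]\to_t[v]$ is a step. We add one *exit rule*, with $D_t^-=\emptyset$, $D_t^+=D$ and label $(0,3)$. Its only step is $\emptyset\to D$.

For the rest of this section, we work with the instance of this rule system.

### 6.3 Identified Case

**Proposition 3.** *If $e_0$ dies in $\Gamma$, then the effect is identified.*

*Proof.* Fix an admissible model and $\iota_0,\iota_1,z$ as in Section 5.3. By Lemma 1 and Proposition 1, it suffices to prove (5).

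For $i\in\{1,2,3\}$ and $l,l'\in\mathcal L_0$, write $l\xrightarrow{i}l'$ if $l=\lambda_i^0\tilde l$ and $l'=\lambda_i^1\tilde l$ for some $\tilde l\in\mathcal L_i$. Define the same relations on $\mathcal R_0$ using $\rho$, and extend both to words by composition. Each letter occurs in a label on each side. So, by the first part of Proposition 1, every element has a successor and a predecessor under every word.

Applying (4) along the $k$th generator cycle gives

$$F_\emptyset(l,r)=F_\emptyset(l',r')\quad\text{whenever } l\xrightarrow{\omega_k}l'\text{ and }r\xrightarrow{\omega_k}r'.\tag{9}$$

Write $l_1\sim l_2$ if $F_\emptyset(l_1,r)=F_\emptyset(l_2,r)$ for all $r\in\mathcal R_0$. Suppose $l_1\xrightarrow{\omega_k}l_1'$ and $l_2\xrightarrow{\omega_k}l_2'$. We claim that $l_1\sim l_2$ if and only if $l_1'\sim l_2'$.

Assume $l_1\sim l_2$. Given $r'$, choose a predecessor $r$ of $r'$ under $\omega_k$. By (9),

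$$F_\emptyset(l_1',r')=F_\emptyset(l_1,r)=F_\emptyset(l_2,r)=F_\emptyset(l_2',r').$$

The converse follows in the same way by choosing a successor of each $r$.

Hence $\omega_k$ induces a well-defined injective map $\pi_k$ from the finite set $\mathcal L_0/{\sim}$ to itself. It is onto because predecessors exist.

Applying (4) along the cycle for a relator $e_{k_1}\cdots e_{k_m}$ shows that $l\sim l'$ whenever $l'$ is a successor of $l$ under $\omega_{k_1}\cdots\omega_{k_m}$. So $\pi_{k_1}\cdots\pi_{k_m}$ is the identity. Therefore $e_k\mapsto\pi_k$ defines a homomorphism from $\Gamma$ to a finite group.

Since $e_0$ dies, $\pi_0$ is the identity. As $\omega_0=3$, this means that $\lambda_3^0l\sim\lambda_3^1l$ for all $l\in\mathcal L_3$. Combining this with (4) for the exit rule gives

$$F_\emptyset(\lambda_3^0l,\rho_3^0r)=F_\emptyset(\lambda_3^1l,\rho_3^0r)=F_D(\lambda_3^1l,\rho_3^1r),$$

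which is (5). ∎

### 6.4 Non-Identified Case

**Proposition 4.** *If $e_0$ survives in $\Gamma$, then the effect is not identified.*

*Proof.* Let $H$ be a finite quotient of $\Gamma$ in which $e_k$ has image $h_k$ and $h_0\ne1$. Each $h_k$ is an involution, and $h_0$ is central. On $\Omega=H\times\mathbb Z_{n+1}$, define the involutions

$$(g,\kappa)s_1=(g,-\kappa),\qquad(g,\kappa)s_2=(g,1-\kappa),\qquad(g,\kappa)s_3=(gh_\kappa,\kappa).$$

The product $s_1s_2$ adds one to $\kappa$, and $s_2s_1$ subtracts one. So applying the letters of $\omega_k$ sends $(g,\kappa)$ to $(gh_{\kappa+k},\kappa)$.

We construct maps satisfying (7), with values in $\mathcal C=H\sqcup\{\bot\}$. Set

$$\varphi_\emptyset\big((g,\kappa),(g',\kappa')\big)=\begin{cases}g\,g'^{-1}&\text{if }\kappa=\kappa'=0,\\ \bot&\text{otherwise.}\end{cases}$$

This map is unchanged when the labels around any of the cycles are applied to its arguments. Indeed, every cycle preserves $\kappa$ and $\kappa'$. When both are zero, a generator cycle multiplies $g$ and $g'$ on the right by the same $h_k$, and a relator cycle multiplies $g$ by the identity.

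We can therefore define $\varphi_{[v]}$ successively along each cycle by (7), and the definition is consistent on returning to $o$. For complements of codes, put

$$\varphi_{D\setminus[v]}=h_0\,\varphi_{[v]},\qquad\text{where }h_0\bot=\bot.$$

No set is both a code and the complement of a code, because $|D|\ge5$. For all other $d$, put $\varphi_d\equiv\bot$.

We check (7) for a step $d\to_t d'$ of the rule for an edge $u\to v$.

- *One of $d,d'$ is a code.* Then the step is $[u]\to_t[v]$. If $u,v\ne o$, this is because $u\in d$ and $v\in d'$. If $u=o$, it is because $\#\notin d$ and $v\in d'$. If $v=o$, it is because $u\in d$ and $\#\notin d'$. So (7) holds by construction.
- *One of $d,d'$ is the complement of a code.* By (2) and the previous case, the step is $D\setminus[v]\to_tD\setminus[u]$. Equation (7) is symmetric in its subscripts, so it follows from the previous case on multiplying by $h_0$.
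- *Neither holds.* Both sides of (7) equal $\bot$.

For the exit step, (7) reads $\varphi_\emptyset(l,r)=h_0\varphi_\emptyset(l,rs_3)$. Either both sides equal $\bot$, or this is the identity $gg'^{-1}=h_0g(g'h_0)^{-1}$, which holds because $h_0$ is central.

Finally, take $l=r=(1,0)$. Then $\varphi_\emptyset(l,r)=1$, while $\varphi_D(ls_3,rs_3)=h_0\ne1$. Proposition 2 applies. ∎

### 6.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Given a presentation and a word $\xi$, compute $\Gamma$, its rule system, and the corresponding instance. All variables are observed, and six are declared functional. By Lemma 2 and Propositions 3 and 4, the effect is identified if and only if $\xi$ dies. By Slobodskoi's theorem, this is undecidable. ∎

*Proof of Corollary 1.* Fix the state spaces. The existence of two admissible models with equal observed distributions and different effects is then a first-order statement about real numbers, so it is decidable (Tarski, 1951). Searching through all finite state spaces therefore halts exactly on the non-identified instances.

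A sound and complete calculus would give a second search, through derivations, that halts exactly on the identified instances. Running both searches would decide identification. A computable bound on the state spaces would also decide it, by making the first search finite. Both contradict Theorem 2. ∎

## 7 DISCUSSION

### 7.1 Practical Implications

Any sound and terminating tool that accepts positivity constraints and functional declarations must sometimes fail to certify an identified effect. Its failure cannot be read as proof of non-identification, as it can under strict positivity.

The difficulty does not lie in finding a formula. In all of our instances the formula is the adjustment (1), and what cannot be decided is whether the assumptions guarantee the overlap it needs.

Settling for approximate identification does not help. In the model of Proposition 2, we can reweight the roots without changing any support, so that the offending value $w$ has probability close to one. By the proof of Lemma 1, the interventional probability then ranges over almost all of $[0,1]$. So the supremum, over admissible distributions, of the width of this range is either zero or one, and no algorithm can tell which.

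These are worst-case results, and our instances have many constraints with large conditioning sets. We leave open whether identification is decidable with fewer than six functional variables. In particular, with none we prove only PSPACE-hardness.

### 7.2 Known State Spaces

If the investigator specifies the state spaces, identification is decidable, as the proof of Corollary 1 shows. It remains PSPACE-hard, because the counterexamples behind Theorem 1 use three states for each $X_b$ and two for every other variable. An efficient complete test would therefore also need to restrict the graph or the form of the constraints, unless P = PSPACE.

### 7.3 Checking Overlap Directly

A second option is to ask about the distribution at hand instead of all distributions that satisfy the assumptions. Given the joint distribution, one can list the cells $(a,w)$ with $P(w)>0=P(a,w)$. If there are none, (1) identifies the effect. Otherwise, substituting 0 and 1 for the unknown terms of (1) gives bounds. With finite samples, this requires distinguishing empty cells from rare ones, which is a statistical problem that our results do not address.
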